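# Sharp Disclosure Thresholds for Renewable Prediction Provision in a Large Virtual Power Plant under Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract**—A virtual power plant (VPP) can steer its consumers by giving each a noisy prediction of renewable output. The existing analysis of this service assumes that the same network constraints bind in every state. This paper determines what the operator has to make public when they do not. We study $N\to\infty$ price-taking consumers with unconstrained demand at one bus of a fixed market whose price curve is piecewise affine and strictly increasing. Outputs have a density bounded above and below on a box. Prediction errors are additive, independent and light-tailed, with a Gaussian component. Suppose that congestion splits the efficient demand into $R\ge2$ affine regimes. We prove that giving every consumer predictions of all subregions leaves a surplus loss of exact order $(\log\log N/\log N)^3$. Purely local predictions and one announcement of the regime reduce the loss to order $1/N$. Among public messages of bounded information content this order is optimal, and any such message that gives a polynomial rate must asymptotically reveal the regime. Thus $R$ message values give $1/N$, while $R-1$ values give only $N^{-o(1)}$. A second threshold lies at the largest number of regimes that meet at a point.

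## Nomenclature

*A. Indices and Sets*

- $i,\ l,\ k,\ m$: Indices of consumers, subregions, regimes and message values.
- $\mathcal I_l$: Set of consumers in subregion $l$.
- $\Omega,\ \Omega_k$: Set of renewable output profiles, and regime $k$.

*B. Parameters*

- $L,\ I,\ N$: Numbers of subregions, consumers per subregion, and all consumers.
- $R,\ r$: Number of regimes, and the largest number that share a point.
- $M,\ b$: Limits on the number of message values and on leakage.
- $\nu$: The quantity $\log N/\log\log N$.

*C. Random and Decision Variables*

- $W,\ K$: Renewable output profile and its regime.
- $Y_{il},\ Z$: Prediction of $W_l$ for consumer $i$, and the public message.
- $D_i,\ X$: Demand of consumer $i$, and total demand.

## I. Introduction

Flexible consumers can absorb renewable fluctuations only if they know something about them before they commit their demand. A virtual power plant is well placed to supply this knowledge. However, output data belong to owners who wish to keep them private, and communication with a large population is costly. The operator therefore needs to know how much information can stay local and how much must be shared.

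Chen, Li, Zhao and Wei [1] formulated this problem. In their centralized benchmark, each consumer receives a noisy prediction for every subregion. In their decentralized scheme, it receives a local prediction and exchanges real-valued messages with the operator. They showed that predictions raise total surplus and that the two schemes give the same expected demand. At fixed precision, their formulas give a centralized surplus loss of order $1/N$. The analysis assumes a fixed set of binding constraints, so that the price is affine.

Economists have studied the same mechanism as information aggregation. Palfrey [2] showed that privately informed firms in a large market can reach the competitive outcome. Vives [3] showed that this depends on constant returns to scale. The explicit convergence rates that we know of, such as those in [4], concern linear models. In a power network the price is only piecewise affine [5]. Its pieces have been used to forecast prices and congestion [6], [7] and to select among affine dispatch rules [8]. Those studies do not ask what dispersed decision makers must be told.

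This paper answers that question for the model of Section II, in which the network is fixed, $N$ grows, and the errors have a Gaussian component. There are two main contributions.

1) **Barrier.** As soon as the efficient demand has two regimes, the loss of the centralized benchmark deteriorates from $1/N$ to $(\log\log N/\log N)^3$. No demand rule avoids this, and neither does any fixed precision short of perfection.

2) **Thresholds.** A one-round algorithm with local predictions restores the order $1/N$ by announcing only the regime. Conversely, a message of bounded leakage must reveal the regime to achieve any polynomial rate. We then classify the best loss for every fixed number of message values and every fixed leakage, and locate the thresholds exactly.

The closest technical precedent is the estimation of nonsmooth functionals in Gaussian noise [9], [10]. The use of polynomials of degree about $\log N/\log\log N$ and their unbiased estimators comes from that work, and Theorem 1 adapts it to a market. The new difficulty is that the operator may choose its message after seeing all the data, so that total demand switches among several functions in an arbitrary way. Choosing among finitely many prepared policies is known as finite adaptability [11]. Counting the broadcast bits of a fully informed coordinator follows Cummings et al. [12], whose protocol for convex programs sends rounded prices and needs more bits as the accuracy improves. Here the number of bits stays fixed. Theorem 3 is similar in spirit to the result of Nisan and Segal [13] that efficient protocols must reveal supporting prices, though the model and proof differ.

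Section II gives the model. Section III treats the centralized scheme, and Section IV the decentralized scheme and the thresholds. Section V works through an example. Proofs are in the Appendix.

## II. Problem Formulation

### A. System configuration and market clearing

The VPP has $L$ subregions with $I$ consumers each, so $N=IL$. Subregion $l$ has renewable output $W_l$. As in [1], the total demand $X=\sum_iD_i$ is bought at one bus, at a price $\lambda(X,W)$. Unlike [1], we allow renewable plants to feed in at other buses.

**A1:** $W=(W_1,\dots,W_L)$ takes values in a compact box $\Omega\subset\mathbb R^L$, on which its density lies between two positive constants. Its components may be dependent.

**A2:** $\lambda$ is continuous, and affine on each of finitely many polyhedra covering $\mathbb R\times\Omega$. Its slope in the first argument lies in $[\alpha_-,\alpha_+]$, with $\alpha_->0$.

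**Remark:** A2 holds for a feasible DC dispatch with strictly convex quadratic costs and an uncapacitated balancing unit at the VPP's bus. The price is that unit's marginal cost, which is continuous and piecewise affine [5]. The unit bounds the slope from above, and strong convexity of the generation cost bounds it from below.

### B. Prediction information

The prediction of $W_l$ made for consumer $i$ is $Y_{il}=W_l+\varepsilon_{il}$. Write $Y_i=(Y_{i1},\dots,Y_{iL})$ and $Y=(Y_1,\dots,Y_N)$.

**A3:** The errors are independent of each other and of $W$, with laws depending only on $l$. Each has mean zero and satisfies $\mathbb E e^{s|\varepsilon_{il}|}<\infty$ for some $s>0$. Each is the sum of an $\mathcal N(0,\sigma^2)$ variable, with $\sigma>0$, and an independent remainder, which may be zero.

Gaussian errors of any fixed positive variances satisfy A3.

**Definition 1.** A *scheme* consists of a provision mode and a public message $Z$. Under *centralized* provision, consumer $i$ sees $(Y_i,Z)$. Under *local* provision, consumer $i\in\mathcal I_l$ sees $(Y_{il},Z)$. The message is any random variable with values in a standard Borel space, jointly distributed with $(W,Y)$. Its *leakage* is the mutual information $\mathrm{MI}(W,Y;Z)$.

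The message may be the operator's whole transcript in an interactive protocol. It may even depend on the true $W$, which only strengthens our lower bounds. Leakage includes $Y$ because otherwise the errors could be published for free. A message with $M$ values has leakage at most $\log M$.

### C. Decision making of consumers

Consumer $i$ chooses $D_i\in\mathbb R$ before the price is known.

**A4:** Its utility is twice continuously differentiable, with $U_i(0)=0$, $U_i'(0)=t$ and $0<u_-\le -U_i''\le u_+$.

This includes the utility $tD-uD^2/2$ of [1]. A *profile* $D$ assigns to each consumer a square-integrable function of its information $\mathcal F_i$. It is a price-taking *equilibrium* if
$$U_i'(D_i)=\mathbb E[\lambda(X,W)\mid\mathcal F_i]\quad\text{for all }i. \tag{1}$$
The total surplus and the *loss* against complete information are
$$TS(D,w)=\sum_iU_i(D_i)-\int_0^X\lambda(x,w)\,dx,$$
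$$\Delta(D)=\mathbb E\Big[\max_{D'\in\mathbb R^N}TS(D',W)-TS(D,W)\Big].$$

### D. Congestion regimes

Define the *efficient demand* $f$ by $\lambda(f(w),w)=t$. It is the limit of the complete-information total demand as $N$ grows. We assume that $f$ is not constant.

Solving this equation on each polyhedron in A2 shows that $f$ is continuous, and affine on each of finitely many full-dimensional polytopes covering $\Omega$. Let
$$a_k(w)=a_{k0}+\sum_la_{kl}w_l,\qquad k=1,\dots,R,$$
be the distinct affine functions that occur.

**Definition 2.** *Regime* $\Omega_k$ is the union of those closed polytopes on which $f=a_k$. Let $\kappa(w)$ be the least $k$ with $w\in\Omega_k$, and put
$$K=\kappa(W),\qquad r=\max_{w\in\Omega}\#\{k:w\in\Omega_k\}.$$

Distinct regimes overlap in null sets. If $R\ge2$, then $2\le r\le R$ because $\Omega$ is connected. When all plants feed in at the VPP's bus, as in [1], the price depends only on $x-\sum_lw_l$ and $R=1$. Plants behind a line that sometimes congests can give $R\ge2$, as Section V shows.

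Throughout, $I\to\infty$ with the other model data fixed, and statements hold for all sufficiently large $N$. The positive constants $c,C$ may change from line to line. They may depend on the model data and on fixed parameters such as $M$ and $b$, but not on $N$ or on the scheme to which a lower bound is applied.

**Lemma 1.** Under A1–A4, every scheme has a unique equilibrium, and it minimizes $\Delta(D)$ over the profiles of that scheme. With
$$Q=(X-f(W))^2+\sum_iD_i^2,$$
every profile satisfies
$$\Delta(D)\le C\,\mathbb EQ,\qquad \mathbb EQ\le C\big(\Delta(D)+1/N\big). \tag{2}$$

The first assertion is the familiar team property of competitive equilibrium [14], [3]. A proof is in Appendix B. We write $\Delta$ for the equilibrium loss. By Lemma 1, our lower bounds also apply to strategic or centrally instructed consumers.

## III. Centralized Scheme with Arbitrary Policies

Let $\Delta^{cen}$ be the loss under centralized provision with no message, which is the benchmark of [1].

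**Theorem 1.** Suppose A1–A4 hold and $R\ge2$. Then
$$c\left(\frac{\log\log N}{\log N}\right)^3\le\Delta^{cen}\le C\left(\frac{\log\log N}{\log N}\right)^3 .$$

The proof is in Appendix D, and the idea is as follows. Independent errors average out in total demand, but they also smooth its dependence on $W$. Undoing the smoothing requires large individual demands, which are costly by (2). In effect, $N$ consumers can produce polynomials in $W$ of degree about $\nu=\log N/\log\log N$. Such polynomials approximate a kink with mean squared error of order $\nu^{-3}$.

## IV. Decentralized Scheme with a Regime Announcement

### A. Mechanism description

Within one regime the efficient demand is a sum of local terms. The following algorithm tells consumers which sum to form.

**Algorithm 1: Regime announcement.**

**Step 1:** Each subregion's local predictions are averaged, giving $\hat W_l=I^{-1}\sum_{i\in\mathcal I_l}Y_{il}$.

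**Step 2:** The operator finds the point $\tilde W$ of $\Omega$ nearest to $\hat W$ and announces $Z=\kappa(\tilde W)$.

**Step 3:** On hearing $Z=k$, consumer $i\in\mathcal I_l$ uses
$$D_i=\frac{a_{k0}}N+\frac{a_{kl}Y_{il}}I. \tag{3}$$

The algorithm has one round and does not use the distribution of $W$. Consumers who play the equilibrium in place of (3) achieve a total surplus at least as high.

### B. Performance

Let $H(K)$ denote the entropy of the regime.

**Theorem 2.** Suppose A1–A4 hold.

(a) Algorithm 1 has loss at most $C/N$, both under (3) and at equilibrium. Its message has at most $R$ values, and its leakage tends to $H(K)$.

(b) For each fixed $b<\infty$, every scheme with leakage at most $b$ has $\Delta\ge c/N$.

The proof is in Appendix E. For $R=1$ no message is needed. For $R=2$, local predictions and one public bit give the order $1/N$, whereas predictions of all subregions without that bit give only $\nu^{-3}$.

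### C. Necessity of the announcement

One might hope to reach a polynomial rate while keeping the regime partly secret. With bounded leakage this is impossible.

**Theorem 3.** Suppose A1–A4 hold, and fix $b<\infty$ and $\theta\in(0,1)$. Consider any scheme with leakage at most $b$ such that $\mathbb P(\hat k(Z)\ne K)>\theta$ for every guessing rule $\hat k$. Then
$$\Delta\ge e^{-C\nu}=N^{-C/\log\log N}.$$
Hence, if a sequence of schemes has bounded leakage and loss $O(N^{-a})$ for some $a>0$, then $K$ can be recovered from $Z$ alone with probability tending to one.

The proof is in Appendix F. Since Algorithm 1 announces $K$ with probability tending to one, it asymptotically discloses only what every such sequence must disclose.

### D. Comparison of all schemes

Let $\Delta^{msg}(M)$ be the infimum of $\Delta$ over schemes whose message has at most $M$ values. Let $\Delta^{leak}(b)$ be the infimum over schemes with leakage at most $b$.

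**Theorem 4.** Suppose A1–A4 hold and $R\ge2$. For fixed $M$ and $b$, as $N\to\infty$,
$$
\Delta^{msg}(M)=\begin{cases}\Theta(\nu^{-3}),&M=1,\\ \nu^{-\Theta(1)},&2\le M<r,\\ e^{-\Theta(\nu)},&r\le M<R,\\ \Theta(1/N),&M\ge R,\end{cases}
\qquad
\Delta^{leak}(b)=\begin{cases}\Theta(\nu^{-3}),&b=0,\\ e^{-\Theta(\nu)},&0<b<H(K),\\ \Theta(1/N),&b\ge H(K).\end{cases}
$$

The proof is in Appendix G. Each message value lets the consumers produce one polynomial. With fewer than $R$ values, some polynomial must serve two regimes, which costs an error exponentially small in its degree. With fewer than $r$ values, this conflict recurs at every scale around one point, which costs a power of the degree.

The order $1/N$ is attained with local provision, and the other upper bounds use centralized provision. All messages in the constructions are computed from predictions, except at $b=H(K)$ exactly, where we use $Z=K$.

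**Remarks:** (i) *Purchased precision.* Suppose that Gaussian error variances $\sigma_l^2$ can be chosen at a total cost proportional to $\sum_l\sigma_l^{-2}$, as in [1]. Our lower bounds depend on the errors only through $\sigma$ in A3. Either the cost is at least a constant, or every $\sigma_l\ge1$ and we may take $\sigma=1$. So the lower bounds also hold for loss plus cost. In contrast, Algorithm 1 with $\sigma_l^2=\sqrt N$ has loss plus cost $O(N^{-1/2})$, by (E.1).

(ii) *The Gaussian component matters.* For Laplace errors of scale $\beta$, the function $\prod_l(1-\beta^2\partial_l^2)h$ is an unbiased estimator of any smooth, compactly supported $h$. Using smooth interpolants in place of the polynomials in Appendix G.1 then gives loss $O(1/N)$ with $r$ values.

## V. Illustrative Example

Consider two buses joined by a line of capacity $1/2$. Each has an uncapacitated balancing unit with cost $g^2/2$. The VPP buys at bus 1. Bus 2 has a fixed load of $2$ and the plants of two subregions, with $W$ uniform on $[0,1]^2$.

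Put $s=w_1+w_2$, and let $[\,\cdot\,]_a^b$ denote clipping to $[a,b]$. The flow $y$ toward bus 1 minimizes $(x-y)^2+(y+2-s)^2$ over $|y|\le1/2$. For $t=1$ this gives
$$\lambda(x,w)=x-\Big[\frac{x+s-2}{2}\Big]_{-1/2}^{1/2},\qquad f(w)=[\,s\,]_{1/2}^{3/2}.$$
The line is congested toward bus 2, uncongested, or congested toward bus 1, with probabilities $1/8$, $3/4$ and $1/8$. Thus $R=3$, $r=2$ and $H(K)\approx1.06$ bits. Inverting the rates in Theorem 4 gives the following.

| Announcement | Loss | Population at which the loss reaches a small $\epsilon$ |
|---|---|---|
| None | $\Theta(\nu^{-3})$ | $\exp\big(\Theta(\epsilon^{-1/3}\log(1/\epsilon))\big)$ |
| Best two-valued message | $e^{-\Theta(\nu)}$ | $(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$ |
| Congestion status and direction | $\Theta(1/N)$ | $\Theta(1/\epsilon)$ |

## VI. Conclusion

Under A1–A4 and with at least two regimes, supplying every consumer with predictions of every subregion approaches efficiency only at logarithmic speed. Among messages of bounded leakage, revealing the congestion regime is necessary for a polynomial rate. It is also sufficient for the optimal order $1/N$, even with local predictions. The thresholds are $r$ and $R$ in message values and $H(K)$ in leakage.

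The results are asymptotic, and their constants depend on the network. They concern additive predictions of output, and do not cover personalized forecasts of other quantities or bids contingent on the real-time price. The exact exponent for $2\le M<r$ remains open, as do the effects of demand limits and of consumers at several buses.

## Appendix

### A. Conventions and two standard inequalities

Rescale coordinates so that $\Omega=[-1,1]^L$. A3 remains true after adjusting $\sigma$. We write $\mathbb P_w,\mathbb E_w$ for conditioning on $W=w$, and $|E|$ for the Lebesgue measure of a set. Degree means total degree, and $\|p\|$ is the sum of the absolute values of the coefficients of $p$. Put
$$n=\lceil5\nu\rceil,\qquad \delta^2=\Delta+1/N,$$
so that $\mathbb EQ\le C\delta^2$ at equilibrium. In proving lower bounds we may assume $\delta\le1$.

The Remez inequality of Brudnyi and Ganzburg [15] states that
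$$\sup_\Omega|p|\le(4L|\Omega|/|E|)^d\sup_E|p|$$
for a real polynomial of degree at most $d$ and a set $E\subset\Omega$ of positive measure. The tensor Chebyshev expansion of $p$ has at most $(d+1)^L$ coefficients, each at most $2^L\sup_\Omega|p|$ in size. The $j$th Chebyshev polynomial has norm at most $3^j$. Hence for every $v>0$ there is $B(v)\ge2$ such that
$$\|p\|\le B(v)^d\sup_E|p|\qquad\text{whenever }|E|\ge v,\ \deg p\le d,\ d\ge1. \tag{A.1}$$

For probability laws $P',P''$ and an event $E$, data processing for relative entropy [16] gives
$$P'(E)\log\frac1{P''(E)}\le \mathrm{KL}(P'\|P'')+\log2. \tag{A.2}$$

### B. Proof of Lemma 1

Expected surplus is continuous and strongly concave on the Hilbert space of profiles, so it has a unique maximizer. Its derivative along an $\mathcal F_i$-measurable direction $h$ is $\mathbb E[h(U_i'(D_i)-\lambda(X,W))]$. Thus (1) characterizes the maximizer.

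Let $V(w)=\int_0^{f(w)}(t-\lambda(x,w))\,dx$. Then
$$V(w)-TS(D,w)=\int_{f(w)}^X(\lambda(x,w)-t)\,dx+\sum_i\big(tD_i-U_i(D_i)\big). \tag{B.1}$$
By A2 and A4, the right side lies between $cQ$ and $CQ$. Taking $D_i=f(w)/N$ shows that $0\le V-\max TS\le C/N$. This proves (2). ∎

### C. Polynomials and total demand

**Lemma 2.** Suppose $\sum_i\mathbb E_{w'}h_i(Y_i)^2\le N$ for some $w'\in\Omega$. Then $g(w)=\sum_i\mathbb E_wh_i(Y_i)$ is within $1/N$ of a polynomial of degree at most $n$, uniformly on $\Omega$.

*Proof.* Let $\sigma\xi_i$ be the Gaussian part of the error vector $\varepsilon_i$, and put $\zeta=(w-w')/\sigma$. A Gaussian change of measure gives
$$\mathbb E_wh_i(Y_i)=\mathbb E\big[h_i(w'+\varepsilon_i)\,e^{\zeta\cdot\xi_i-\zeta\cdot\zeta/2}\big].$$
With bilinear dot products, the right side is entire in $w\in\mathbb C^L$. The exponential factor has $L^2$ norm $e^{|\zeta|^2/2}$. Applying Cauchy–Schwarz twice gives $|g(w)|\le Ne^{|\zeta|^2/2}$.

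For $w\in\Omega$, apply Cauchy's estimate to $s\mapsto g(sw)$ on $|s|=\sqrt n$. The homogeneous Taylor term of degree $j$ is at most $Ne^{Cn}n^{-j/2}$ in size. The terms with $j>n$ therefore sum to at most $2Ne^{Cn}n^{-n/2}=N^{-3/2+o(1)}$. ∎

A demand rule attached to one message value may behave wildly when that value is not sent. The next lemma therefore assumes no moment bound.

**Lemma 3.** Fix $q\in(0,1)$. For any measurable functions $h_i$ and any $\eta\in[1/N,1]$, let
$$G=\Big\{\big(\textstyle\sum_ih_i(Y_i)-f(W)\big)^2+\sum_ih_i(Y_i)^2\le\eta^2\Big\},\qquad S=\{w\in\Omega:\mathbb P_w(G)\ge q\}.$$
Then some polynomial $p$ of degree at most $n$ satisfies $|p-f|\le C\eta$ on $S$, where $C$ depends only on $q$.

*Proof.* Assume $S$ is nonempty. Let $\bar h_i=h_i\mathbf 1\{|h_i|\le\eta\}$, so that $\bar h_i(Y_i)=h_i(Y_i)$ on $G$. Fix $w\in S$. Under $\mathbb P_w$ the variables $\tau_i=\bar h_i(Y_i)^2/\eta^2\in[0,1]$ are independent, and their sum is at most $1$ on $G$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
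$$q/e\le\mathbb E_we^{-\sum_i\tau_i}\le e^{-\frac12\sum_i\mathbb E_w\tau_i}.$$
Thus $\sum_i\mathbb E_w\bar h_i^2\le A\eta^2$, where $A=2\log(e/q)$.

Put $g(w)=\sum_i\mathbb E_w\bar h_i$. By Chebyshev's inequality, $|\sum_i\bar h_i-g(w)|\le\eta\sqrt{2A/q}$ with probability at least $1-q/2$. This event meets $G$, so $|g(w)-f(w)|\le\eta(1+\sqrt{2A/q})$. Finally, apply Lemma 2 to the $\bar h_i$ with any $w'\in S$. ∎

**Lemma 4.** Let $p_1,\dots,p_M$ have degree at most $\nu/4$ and be bounded on $\Omega$ by a constant independent of $N$. For any message $Z\in\{1,\dots,M\}$, centralized provision has
$$\Delta\le C\,\mathbb E\big(p_Z(W)-f(W)\big)^2+N^{-1/3}.$$

*Proof.* Let $\psi_l(s)=\mathbb Ee^{s\varepsilon_{il}}$. Choose $s_0>0$ such that $\mathbb Ee^{2s_0|\varepsilon_{il}|}<\infty$ and $|\psi_l(s)|\ge1/2$ for complex $|s|\le s_0$. The Appell polynomials
$$A_{lj}(y)=\partial_s^j\big(e^{sy}/\psi_l(s)\big)\big|_{s=0}$$
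satisfy $\mathbb E_wA_{lj}(Y_{il})=w_l^j$. Cauchy's estimate gives $|A_{lj}(y)|\le2\,j!\,s_0^{-j}e^{s_0|y|}$.

Form $\hat p_m$ by replacing each factor $w_l^j$ in each monomial of $p_m$ with $A_{lj}(y_l)$. Independence gives $\mathbb E_w\hat p_m(Y_i)=p_m(w)$. With $d=\lfloor\nu/4\rfloor$, (A.1) gives
$$\mathbb E_w\hat p_m(Y_i)^2\le(Cd)^{2d}\le N^{1/2+o(1)}.$$
Take $D_i=\hat p_Z(Y_i)/N$. However $Z$ is chosen, $(X-p_Z(W))^2+\sum_iD_i^2$ is at most
$$\sum_m\Big[\Big(\frac1N\sum_i\hat p_m(Y_i)-p_m(W)\Big)^2+\frac1{N^2}\sum_i\hat p_m(Y_i)^2\Big].$$
The expectation of this sum is at most $N^{-1/2+o(1)}$. Lemma 1 completes the proof. ∎

### D. Proof of Theorem 1

*Lower bound.* Since $\mathbb EQ\le C\delta^2\le C$, Lemma 2 applies to the equilibrium rules. Jensen's inequality and A1 then give a polynomial $p$ of degree at most $n$ with
$$\int_\Omega(f-p)^2\le C\delta^2.$$

A generic segment from the interior of $\Omega_1$ to the interior of $\Omega_2$ crosses the hyperplanes $\{a_k=a_{k'}\}$ one at a time. At some crossing, $f$ changes from one affine function to another. In orthonormal coordinates $(s,y)$ on a small cube around that point, $f$ is an affine function plus a nonzero multiple of $|s|$.

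For even $j\ge2$, the Legendre polynomial $P_j$ satisfies
$$\int_{-1}^1|s|P_j(s)\,ds=\frac{-2P_j(0)}{(j-1)(j+2)},\qquad |P_j(0)|\ge\frac1{\sqrt{2j}},\qquad\int_{-1}^1P_j^2=\frac2{2j+1}.$$
By Parseval's identity, the squared $L^2$ distance from $|s|$ to the polynomials of degree at most $n$ is at least $c\sum_{j>n,\ j\text{ even}}j^{-4}\ge cn^{-3}$. Apply this for each fixed $y$ and integrate. We obtain $\delta^2\ge cn^{-3}$, and so $\Delta^{cen}\ge c\nu^{-3}$.

*Upper bound.* Let $j=\lfloor\nu/(8L)\rfloor$. The Jackson kernel is the probability density on $[-\pi,\pi]$ proportional to $(\sin(js/2)/\sin(s/2))^4$. It is an even trigonometric polynomial of degree $2j-2$ with second moment at most $Cj^{-2}$ [17]. Let $T$ have $L$ independent coordinates with this density.

For $w=\cos\vartheta$, taken coordinatewise, put $w^*=\cos(\vartheta+T)$ and $p(w)=\mathbb Ef(w^*)$. This is a trigonometric polynomial that is even in each $\vartheta_l$. So $p$ is a polynomial in $w$ of degree at most $\nu/4$, bounded by $\sup|f|$. Moreover,
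$$\mathbb E|w^*-w|^2\le Cj^{-2},\qquad|\mathbb Ew^*-w|\le Cj^{-2}.$$

Let $\chi(w)$ be the distance from $w$ to the hyperplanes $\{a_k=a_{k'}\}$. Within distance $\chi(w)$ of $w$, the function $f$ equals a single $a_k$. Since $f$ is Lipschitz,
$$|f(w^*)-a_k(w^*)|\le C\min\{|w^*-w|,\ |w^*-w|^2/\chi(w)\}.$$
Hence $|p(w)-f(w)|\le Cj^{-2}+C\min\{j^{-1},j^{-2}/\chi(w)\}$. Squaring and integrating across each hyperplane gives $\int_\Omega(p-f)^2\le Cj^{-3}$. Now apply Lemma 4 with $M=1$. ∎

### E. Proof of Theorem 2

(a) Let $\Lambda=\max_k|\nabla a_k|$, a Lipschitz constant for $f$. Under (3) we have $X=a_Z(\hat W)$, and $a_Z(\tilde W)=f(\tilde W)$. Both $|\hat W-\tilde W|$ and $|\tilde W-W|$ are at most $|\hat W-W|$. Therefore $|X-f(W)|\le2\Lambda|\hat W-W|$. Also $|D_i|\le C(1+|Y_{il}|)/I$. By (2),
$$\Delta(D)\le \frac CN\Big(1+\sum_l\operatorname{Var}\varepsilon_{1l}\Big), \tag{E.1}$$
where $C$ does not depend on the error laws.

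The function $\kappa$ is locally constant outside a null set, and $\tilde W\to W$ in probability. Thus $\mathbb P(Z\ne K)\to0$. Since $Z$ is a function of $Y$, its leakage is $H(Z)$, which tends to $H(K)$.

(b) Let $D^\circ$ be the complete-information optimum, with total $X^\circ$. By (B.1), $(X^\circ-f(W))^2\le C/N$. Marginal utilities are equal at $D^\circ$, so $X^\circ=T_i(D_i^\circ)$, where $T_i=\sum_j(U_j')^{-1}\circ U_i'$. This map has Lipschitz constant at most $Nu_+/u_-$. Strong concavity gives
$$\Delta\ge\frac{u_-}2\sum_i\mathbb E(D_i-D_i^\circ)^2\ge\frac c{N^2}\sum_i\mathbb E\big(T_i(D_i)-X^\circ\big)^2.$$
It therefore suffices to show that $\mathbb E(T-f(W))^2\ge c$ for every function $T$ of $(Y_i,Z)$.

Because $W$ is bounded and the errors have a Gaussian component,
$$\mathrm{MI}(W;T)\le\mathrm{MI}(W;Y_i)+\mathrm{MI}(W;Z\mid Y_i)\le C+b.$$
Choose $k$ with $a_k$ nonconstant. Under the product of the laws of $W$ and $T$, the event $\{W\in\Omega_k,\ |T-a_k(W)|\le s\}$ has probability at most $Cs$. By (A.2), its true probability is at most $\mathbb P(W\in\Omega_k)/2$ for a small fixed $s$. So $\mathbb E(T-f(W))^2\ge s^2\,\mathbb P(W\in\Omega_k)/2$. ∎

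### F. Proof of Theorem 3

Let $P$ be the law of $(W,Y)$, and $P^z$ its conditional law given $Z=z$. Put $e(z)=1-\max_kP^z(K=k)$. By hypothesis $\mathbb Ee(Z)>\theta$, so $\mathbb P(e(Z)>\theta/2)>\theta/2$. Also $\mathbb E\,\mathrm{KL}(P^Z\|P)\le b$. Two applications of Markov's inequality give a value $z$ with
$$e(z)>\theta/2,\qquad \mathrm{KL}(P^z\|P)\le4(b+1)/\theta,\qquad\mathbb E[Q\mid Z=z]\le C\delta^2.$$
By the first condition, two different regimes $k,k'$ each have $P^z$-probability at least $\theta/(2R)$.

Let $h_i$ be the rule that consumer $i$ uses on hearing $z$. Define $G$ as in Lemma 3 with $\eta=C_1\delta$, where $C_1\ge1$ is a constant large enough that $P^z(G)\ge1-\theta/(4R)$. If $\eta>1$ the theorem is immediate, so assume $\eta\le1$.

We have $P^z(G,\,K=k)\ge\theta/(4R)$. By (A.2), $P(G,\,K=k)\ge2q$ for a constant $q>0$ depending only on $b,\theta,R$. Take $S$ and $p$ from Lemma 3 with this $q$. Since $P(G,\,W\notin S)\le q$, we get $P(W\in S\cap\Omega_k)\ge q$. Hence $|S\cap\Omega_k|\ge c$, and likewise for $k'$.

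Now (A.1) applies to both $p-a_k$ and $p-a_{k'}$, and gives
$$c\le\|a_k-a_{k'}\|\le\|p-a_k\|+\|p-a_{k'}\|\le C^n\delta.$$
Thus $\delta^2\ge e^{-C\nu}$. Since $1/N=o(e^{-C\nu})$, the same bound holds for $\Delta$ with a larger $C$. The last assertion follows because $\theta$ is arbitrary and $e^{-C\nu}=N^{-o(1)}$. ∎

### G. Proof of Theorem 4

Theorem 1 gives the case $M=1$ and the upper bound for $M<r$. It also gives the case $b=0$, since then $Z$ is independent of $(W,Y)$ and we may condition on it.

Theorem 2 gives the cases $M\ge R$ and $b>H(K)$. At $b=H(K)$, take $Z=K$ in (3). Then $|X-f(W)|\le\Lambda|\hat W-W|$, and (E.1) still holds.

If $M<R$, every guessing rule omits a regime, so its error is at least $\min_k\mathbb P(K=k)>0$. If $b<H(K)$, then $H(K\mid Z)\ge H(K)-b$, and Fano's inequality [16] bounds the error away from zero. In both cases Theorem 3 gives $\Delta\ge e^{-C\nu}$. Two bounds remain.

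**G.1. Loss $e^{-c\nu}$ with $r$ values and any fixed positive leakage.**

By compactness, for small $\rho>0$ no point of $\Omega$ lies within distance $\rho$ of more than $r$ regimes. Define
$$\phi_k(w)=\max\{0,\,1-\operatorname{dist}(w,\Omega_k)/\rho\},\qquad s_k=(1+1/r)\sum_{j\le k}\phi_j.$$
Then $0=s_0\le\dots\le s_R\le r+1$. For $m=1,\dots,r$, let
$$F_{mk}=\Big\{w\in\Omega_k:\ s_{k-1}(w)+\tfrac1{2r}\le m\le s_k(w)-\tfrac1{2r}\Big\}.$$
For $w\in\Omega_k$, the interval in this definition has length one and lies in $(0,r+1)$. It therefore contains an admissible $m$, so $\bigcup_mF_{mk}=\Omega_k$. For fixed $m$, the compact sets $F_{m1},\dots,F_{mR}$ are disjoint, because a common point for $k<k'$ would give $m<s_k\le s_{k'-1}<m$.

Let $\mu(w)$ be the least $m$ with $w\in F_{m,\kappa(w)}$, and announce $Z=\mu(\tilde W)$, with $\tilde W$ as in Algorithm 1. We have $\mu(w)=1$ unless $w$ is within $\rho$ of two regimes. Thus
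$$\mathbb P(Z\ne1)\le\mathbb P(W\text{ is within }2\rho\text{ of two regimes})+\mathbb P(|\tilde W-W|>\rho).$$
The first term tends to zero with $\rho$, and the second tends to zero as $N$ grows. Given $b>0$, we can therefore fix $\rho$ so that the leakage $H(Z)$ is at most $b$ for large $N$.

By the Urysohn and Weierstrass theorems, there are fixed polynomials $q_{mk}:\Omega\to[0,1]$ that are at least $3/4$ on $F_{mk}$ and at most $1/4$ on $F_{mk'}$ for $k'\ne k$. We sharpen them by the usual majority amplification. Let $\pi_j(s)=\mathbb P(\mathrm{Bin}(j,s)\ge j/2)$, a polynomial of degree at most $j$, and put
$$p_m=\sum_ka_k\,\pi_j(q_{mk}).$$
These polynomials are bounded on $\Omega$ uniformly in $j$. Hoeffding's inequality gives $|p_m-f|\le Ce^{-j/8}$ on $\bigcup_kF_{mk}$.

Take $j=\lfloor c\nu\rfloor$, with $c$ small enough that the degrees are at most $\nu/4$. By (A.1), each $p_m$ has Lipschitz constant at most $C^\nu=N^{o(1)}$ on $\Omega$. Hence
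$$|p_Z(W)-f(W)|\le Ce^{-j/8}+N^{o(1)}|\tilde W-W|.$$
Since $\mathbb E|\tilde W-W|^2\le C/N$, Lemma 4 gives $\Delta\le e^{-c\nu}$.

**G.2. Loss at least $\nu^{-C}$ with $M<r$ values.**

**Lemma 5.** Let $M<r$, and let $p_1,\dots,p_M$ have degree at most $n$, where $n\ge2$. Suppose $\min_m|p_m-f|\le\epsilon$ outside a subset of $\Omega$ of measure at most $\epsilon$. Then $\epsilon\ge cn^{-C}$.

*Proof.* We zoom in on a point $w^0$ that lies in $r$ regimes, numbered $1,\dots,r$. At each scale some polynomial has to serve two of them. We show that one polynomial can do so at only $O(\log n)$ scales.

*Step 1: rescaling.* For $k\le r$, the functions $\dot a_k(y)=a_k(w^0+y)-f(w^0)$ are linear and distinct. Each of these regimes contains a full-dimensional polytope that contains $w^0$. By convexity, there is $v>0$ such that
$$|\{y\in[-1,1]^L:w^0+\rho y\in\Omega_k\}|\ge v\qquad(0<\rho\le1,\ k\le r).$$
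Let $B=B(v/(2M))$ be the constant in (A.1). Choose $\gamma\in(0,1]$ with $4B\gamma\le\|\dot a_k-\dot a_{k'}\|$ for all $k\ne k'$.

For a polynomial $p$, put $p^\rho(y)=(p(w^0+\rho y)-f(w^0))/\rho$. Let $\Gamma_p(\rho)$ be the norm of the part of $p^\rho$ of degree at least two. Terms of degree $j$ scale as $\rho^{j-1}$, so
$$\Gamma_p(s\rho)\le s\,\Gamma_p(\rho)\qquad(0<s\le1). \tag{G.1}$$

Call $p$ *overloaded* at $\rho$ if, for each of two different indices $k$, the bound $|p^\rho-\dot a_k|\le\gamma$ holds on a subset $E_k$ of $[-1,1]^L$ of measure at least $v/(2M)$. Suppose that
$$\epsilon\le\min\{\gamma\rho,\ v\rho^L/2\}. \tag{G.2}$$
After the exceptional set is removed, each of the $r$ rescaled regimes retains measure at least $v/2$. Some $p_m^\rho$ is within $\gamma$ of $\dot a_k$ on at least a fraction $1/M$ of it. Since $M<r$, some $p_m$ is overloaded at $\rho$.

*Step 2: consequences of overload.* If $p$ is overloaded at $\rho$, then
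$$\gamma\le\Gamma_p(\rho)\le B^n,\qquad\Gamma_p(\rho)\le3B\max\{1,\Gamma_p(B^2\rho)\}^{1/2}. \tag{G.3}$$

For the first inequality, the affine part of $p^\rho$ is within $\gamma+\Gamma_p(\rho)$ of $\dot a_k$ on $E_k$, for both indices. Applying (A.1) with $d=1$ to each gives $4B\gamma\le2B(\gamma+\Gamma_p(\rho))$. The second inequality is (A.1) applied to $p^\rho-\dot a_k$.

For the third, let $d\ge1$ be the least integer with $B^{2d}\ge\Gamma_p(B^2\rho)$. The part of $p^\rho-\dot a_k$ of degree above $d$ has norm at most $B^{-2d}\Gamma_p(B^2\rho)\le1$. The remaining part is therefore at most $2$ in size on $E_k$, and has norm at most $2B^d$ by (A.1). So $\Gamma_p(\rho)\le3B^d$, and the minimality of $d$ gives the claim.

*Step 3: counting scales.* Consider the scales $\rho_j=B^{-2j}$, $j\ge0$. Let $x_1,x_2,\dots$ be the values of $\Gamma_p$ at the successive scales where $p$ is overloaded. By (G.1) and (G.3),
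$$x_1\le B^n,\qquad \gamma\le x_{s+1}\le\min\big\{x_s/B^2,\ 3B\max\{1,x_s\}^{1/2}\big\}.$$
The positive part of $\log(x_s/(9B^2))$ is therefore at least halved at each step. After $\log_2n+C$ steps we have $x_s\le9eB^2$. Geometric decay and the bound $x_s\ge\gamma$ allow only $C$ further steps.

So each $p_m$ is overloaded at no more than $\log_2n+C$ scales. Hence (G.2) fails at some $\rho_j$ with $j\le M(\log_2n+C)$. This gives $\epsilon\ge c\rho_j^L\ge cn^{-C}$. ∎

To finish the proof of Theorem 4, take a scheme with $M<r$ values and set $\eta=\sqrt\delta$. By Markov's inequality, $\mathbb P(Q>\eta^2)\le C\delta$. By A1, it follows that $\mathbb P_w(Q\le\eta^2)\ge1/2$ outside a set of $w$ of measure at most $C\delta$.

Let $G_m$ be the event in Lemma 3 for the rules used on hearing $m$. Then $\{Q\le\eta^2\}\subset\bigcup_mG_m$. So each $w$ outside the exceptional set has $\mathbb P_w(G_m)\ge1/(2M)$ for some $m$.

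Apply Lemma 3 to each $m$ with $q=1/(2M)$. The resulting polynomials satisfy the hypothesis of Lemma 5 with $\epsilon=C\sqrt\delta$. Thus $\delta\ge cn^{-C}$, and $\Delta=\delta^2-1/N\ge\nu^{-C}$ for large $N$. ∎
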